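# Private Learning Beyond Statistical Queries on Trust Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) learning when each person trusts only a prescribed set of parties, and everyone outside that set may collude against them. In this *trust graph* model, known learners either use statistical queries (SQs), as in local DP, or emulate a curator for a large group of people who pairwise share a trusted party. We show that no such group is needed to pass the SQ barrier, and we identify the parameter that decides whether it can be passed. Join two people if they trust a common party, and let $k$ be the *degeneracy* of this $n$-vertex graph. First, every such structure can learn a Boolean class of SQ dimension $\exp(\Omega((k/\log n)^{1/3}))$. Second, for sufficiently small $\delta$, no interactive protocol learns a class of SQ dimension above $\exp(O((k+1)\log^2 n))$. For polynomials of degree less than $r$ on bipartite graphs, with quasi-polynomial field size and $1/\delta$, the threshold is $k=\widetilde\Theta(r)$. On complete bipartite graphs we learn these polynomials in polynomial time, even when no party is trusted by more than two people. Finally, learning $d$-bit parities requires $2^{\Omega(d/\chi)}$ people, where $\chi$ is the chromatic number. Thus bipartite trust is exponentially separated from both local and central DP.

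## 1 INTRODUCTION

How much can be learned from sensitive data depends on whom people trust. In *central* DP (Dwork et al., 2006), everyone trusts one curator, and every finite class $\mathcal C$ can be learned from $O(\log|\mathcal C|)$ records. In *local* DP, people trust nobody, and learning is polynomially equivalent to learning from statistical queries (Kearns, 1998). Both results are due to Kasiviswanathan et al. (2011), and the gap between them is exponential.

Real trust relationships lie in between. In cross-silo federated learning, a patient trusts their own hospital but not the server or other hospitals (Lowy and Razaviyayn, 2023). The patient may also trust a pharmacy and an insurer, each of which serves a different population. Ghazi et al. (2025) introduced *trust graph DP* to model such overlapping relationships. They gave protocols and lower bounds for summation, and obtained learners by using sums to answer SQs.

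**Problem setup:** There are $n\ge2$ records $z_v=(x_v,y_v)$ in a finite set $\mathcal Z=\mathcal X\times\mathcal Y$, and a set of parties connected by private channels. Record $v$ starts at an *owner* and has a *trust set* $T_v$ of parties that contains the owner. A server, which belongs to no trust set, produces the output. The joint view of all parties outside $T_v$ must be DP with respect to $z_v$.

The *overlap graph* $H$ joins distinct records $u,v$ when $T_u\cap T_v\ne\emptyset$. Write $\omega$ for its clique number and $\chi$ for its chromatic number. Its *degeneracy* $k$ is the largest minimum degree of a subgraph. Then $\omega\le\chi\le k+1$.

Local DP corresponds to an empty overlap graph, and disjoint silos correspond to disjoint cliques. An undirected trust graph $G$ has $T_v=N_G[v]$ and $H=G^2$. Every graph arises as an overlap graph: add one helper per edge, trusted only by the two endpoints.

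**Contributions and Related Work:** There is one standard way to go beyond SQs. If no two coalitions in a family together cover all parties, then any function can be computed with perfect semi-honest security against that family (Hirt and Maurer, 2000). The records in a clique of $H$ can therefore emulate a curator. We ask what happens without large cliques.

> **Question 1.** Which trust structures can learn classes that are hard for statistical queries?
>
> **Question 2.** Does passing the SQ barrier give the learning power of the central model?

Our *first contribution* (Section 2.1) is a learner that needs only large degeneracy. It applies to polynomials and to almost every Boolean class of a suitable size, even if $H$ is bipartite or has no short cycles.

Our *second contribution* (Section 2.2) is a polynomial-time learner for polynomials when $H$ contains a large complete bipartite graph.

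*Third*, we prove lower bounds against all interactive protocols (Section 3). The first shows that large degeneracy is necessary. This answers Question 1 up to polynomial factors in the logarithm of the SQ dimension. The second shows that parities require large chromatic number, so the answer to Question 2 is no.

| Task | Sufficient by curator emulation | Sufficient (this paper) | Necessary (this paper) |
|---|---|---|---|
| Some class of SQ dimension $2^d$, with $\delta=2^{-d}$ | $\omega\gtrsim d$ | $k\gtrsim d^3$ | $k\gtrsim d$ |
| Polynomials of degree $<r$ | $\omega\gtrsim r$ | $k\gtrsim r$ | $k\gtrsim r$ (bipartite $H$) |
| Parities on $d$ bits | $\omega\gtrsim d$ | | $\chi\gtrsim d$ |

*Table 1: Results for $\epsilon=1$, omitting factors polylogarithmic in $n$. In the second row, the field size and $1/\delta$ are quasi-polynomial in $n$.*

Appendix A discusses related work and the origins of our tools.

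### 1.1 Preliminaries

**Protocols:** A protocol has a finite schedule of messages from finite alphabets. Each message is a function of its sender's records, private coins and previously received messages. Parties follow the protocol but are computationally unbounded. A coalition's *view* consists of its records, coins and messages. The lower bounds place no limit on the number of rounds or the message length.

**Definition 1 (Privacy).** A protocol is *$(\epsilon,\delta)$-private* if, for every $v$, every fixed value of the other records, all $z_v,z_v'$ and every event $E$, the view of the parties outside $T_v$ satisfies
$$\Pr[\mathrm{view}\in E\mid z_v]\le e^\epsilon\Pr[\mathrm{view}\in E\mid z_v']+\delta .$$

This is the definition of Ghazi et al. (2025), written for arbitrary trust sets.

**Learning:** For a distribution $\mu$ on $\mathcal X$ and a function $h$, let $D_h$ be the law of $(x,h(x))$ with $x\sim\mu$. A protocol *learns* $\mathcal C$ under $\mu$ if, for every $h\in\mathcal C$ and i.i.d. records from $D_h$, its output $f$ satisfies $\Pr_\mu[f\ne h]\le1/4$ with probability at least $2/3$.

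The *SQ dimension* of a $\{\pm1\}$-valued class is the largest $N$ such that some $N$ members have pairwise correlations at most $1/N$ in absolute value under $\mu$. It characterizes weak SQ learning up to polynomial factors (Blum et al., 1994).

**Notation and Assumptions:** The letter $C$ denotes a sufficiently large absolute constant, and $N(v)$ is the neighborhood of $v$ in $H$. Write $D\phi=\mathbb E_{z\sim D}\phi(z)$. Let $\mathrm{Poly}_{r,q}$ be the class of polynomials of degree less than $r$ over $\mathbb F_q$, with $\mathcal X=\mathcal Y=\mathbb F_q$. The upper bounds assume $0<\epsilon\le1$ and $0<\delta\le1/10$, and use
$$R=\lceil6\ln(2/\delta)\rceil .$$

**Assumption 1.** Every point has $\mu$-probability at most $1/(CrR)$.

This assumption is used only for utility. Privacy holds for all data, and the protocols need not know $\mu$.

## 2 ALGORITHMS WITHOUT A TRUSTED CLIQUE

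Both algorithms use two building blocks, which are analyzed in Appendix B.

The first is a *span protocol* on a subgraph of $H$. Each participating record $u$ has a subspace $U_u$ of a finite vector space, and the server receives a uniform vector in $\sum_uU_u$. The coalition outside $T_v$ learns about $U_v$ only through the sum of $U_v$ and its neighbors' subspaces. In this sense a record is masked by its neighbors, even though the coalition knows all of their data.

The second is a locally private *spread test*. A sequence of examples is *$r$-spread* if every set of at most $r$ points of $\mathcal X$ accounts for less than a quarter of its entries. With high probability, the test aborts if a specified set of records is not spread.

### 2.1 Learning on Any Graph of Large Degeneracy

**Definition 2.** A class is *$(r,L)$-recoverable* if, for every $r$-spread sequence of labeled examples, at most $L$ members agree with at least $4/5$ of the sequence.

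The class $\mathrm{Poly}_{r,q}$ is $(r,1)$-recoverable. Two members with this much agreement would coincide on at least $3/5$ of the entries, and hence at more than $r$ points.

Fix a vertex set $V'$ on which $H$ has minimum degree at least $k$. For each $v\in V'$, fix a set $\Gamma(v)\subseteq N(v)\cap V'$ of size $k$. Put
$$\eta=\frac{\epsilon}{10L},\qquad \theta=\frac12+\frac{4\eta}5 .$$
Call a nonempty set $S\subseteq V'$ *dense* if $|\Gamma(v)\cap S|\ge\theta k$ for every $v\in S$.

**Algorithm 1: Neighbor-Masked Selection**

1. Run the spread test on the sets $\Gamma(v)$. Stop if it aborts.
2. For each $u\in V'$ and $h\in\mathcal C$, the owner of $u$ draws an independent bit $b_u(h)$. Its mean is $\frac12+\eta$ if $h(x_u)=y_u$, and $\frac12-\eta$ otherwise.
3. Let $\mathbb K$ be a finite field with at least $20|\mathcal C|2^n$ elements. For every $h$ and every dense $S$, run the span protocol on $H[S]$. Use $U_u=\{0\}$ if $b_u(h)=1$, and $U_u=\mathbb K$ otherwise.
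4. Output any $h$ for which some run returned zero.

**Theorem 2.1.** *Let $\mathcal C$ be $(r,L)$-recoverable, and suppose that*
$$k\ge \frac{C}{\epsilon^2}\left(rR^2\ln(nR)+L^2\ln\frac{n|\mathcal C|}{\delta}\right).$$
*Then Algorithm 1 is $(\epsilon,\delta)$-private. Under Assumption 1, it learns $\mathcal C$.*

Every record votes on every hypothesis, so ordinary composition would give no useful privacy guarantee. However, the vote $b_v(h)$ is perfectly hidden unless many neighbors of $v$ also vote for $h$. Recoverability limits the number of such hypotheses to $L$. The proof is in Appendix C.1.

**Corollary 2.2.** *Let $\mathcal C$ consist of $2^d$ independent uniformly random functions $\{0,1\}^{3d}\to\{\pm1\}$, and let $\mu$ be uniform. With probability tending to one as $d\to\infty$:*

1. *$\mathcal C$ has SQ dimension $2^d$.*
2. *Every trust structure with $k\ge Cd^3\log(n)/\epsilon^2$ learns $\mathcal C$ with $(\epsilon,2^{-d})$-privacy.*

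### 2.2 Polynomial-Time Learning on Complete Bipartite Graphs

Algorithm 1 uses exponential communication. Suppose now that $H$ contains a complete bipartite graph with sides $A,B$, each of size $k$. In this subsection and its proof, $k$ denotes this common size. For polynomials, a tensor construction replaces the enumeration of both hypotheses and dense sets.

Set
$$\eta=\epsilon/8,\qquad t_0=\lfloor\eta k/(6r)\rfloor,\qquad t=\lceil(k+t_0)/2\rceil.$$
Let $\mathbb K$ be the smallest extension of $\mathbb F_q$ with at least $8t(r+1)/\delta$ elements. Encode record $u$ as
$$\psi_u=(1,x_u,\dots,x_u^{r-1},y_u)\in\mathbb K^{r+1}.$$

**Algorithm 2: Private Tensor Interpolation**

1. Run the spread test on $A$ and $B$. Stop if it aborts.
2. The server publishes independent uniform vectors $g_u\in\mathbb K^t$ for $u\in A\cup B$.
3. Each owner privately and independently sets
$$Y_u=\begin{cases}\mathbb K^{r+1}&\text{with probability }1/2\quad(\textit{jamming}),\\ \operatorname{span}(\psi_u)&\text{with probability }\eta\quad(\textit{active}),\\ \{0\}&\text{otherwise.}\end{cases}$$
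4. Put $U_u=g_u\otimes\mathbb K^t\otimes Y_u$ for $u\in A$, and $U_u=\mathbb K^t\otimes g_u\otimes Y_u$ for $u\in B$. Run the span protocol $t^2(r+1)+1$ times on the bipartite graph, with these same subspaces.
5. Find a nonzero tensor orthogonal to all returned vectors. Rescale a nonzero fiber along its third index to the form $(p_0,\dots,p_{r-1},-1)$, and output $\sum_ip_ix^i$. Report failure if this is impossible.

**Theorem 2.3.** *If $k\ge Cr^2\ln^3(k/\delta)/\epsilon^2$, then Algorithm 2 is $(\epsilon,\delta)$-private. Under Assumption 1, it recovers any target in $\mathrm{Poly}_{r,q}$ exactly with probability at least $2/3$. It uses a constant number of rounds and $\mathrm{poly}(k,\log q)$ expected time.*

The active records on one side hide all but one bit about each record on the other side. Jamming randomizes that bit, and the first two tensor factors let the server tolerate the jammers. The proof is in Appendix C.3.

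**Remark 2.1 (No corresponding gain for summation).** If $H=K_{k,k}$, there are $k$ pairwise disjoint trust sets. By the reduction in Ghazi et al. (2025, Lemma 6), summation is then as hard as it is for $k$ people in the local model. Yet the number of records in Theorem 2.3 is independent of $q$, whereas local DP needs $\Omega(\min\{\sqrt q,1/\delta\})$ records (Corollary 3.3).

## 3 LOWER BOUNDS

### 3.1 Large Degeneracy Is Necessary

Let $h$ be random, and let $D_0$ be a reference distribution on $\mathcal Z$. Define
$$\tau_s=\sup\ \mathbb E\,|D_h\phi-D_0\phi|,$$
where the supremum is over randomized rules that choose $\phi:\mathcal Z\to[0,1]$ after seeing $s$ independent examples from $D_h$.

An *ordered coloring* is a partition of the vertices of $H$ into independent sets $I_1,\dots,I_m$. Its *width* is
$$w=\sum_{j<m}w_j,\qquad w_j=\max_{v\in I_{j+1}\cup\dots\cup I_m}|N(v)\cap I_j|.$$

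**Theorem 3.1.** *Suppose $H$ has an ordered coloring with $m$ classes and width $w$. For every $(1,\delta)$-private protocol $\mathcal A$, the output distributions satisfy*
$$\mathbb E_h\,\mathrm{TV}\big(\mathcal A(D_h^n),\mathcal A(D_0^n)\big)\le(n+1)^m(e\tau_w+\delta).$$

A direct hybrid argument fails here, because the coalition attacking $v$ may hold enough records to know $h$. We show that its likelihood ratio for $z_v$ is a function only of what happens inside $T_v$ and across its boundary. Each step of the hybrid then needs to expose only a few neighboring records. The proof is in Appendix D.2.

**Corollary 3.2.** *If a $(1,\delta)$-private protocol learns a Boolean class of SQ dimension $N$, then*
$$\min\{\log N,\log(1/\delta)\}=O\big((k+1)\log^2n\big).$$

**Remark 3.1 (Characterization).** Let $d^*$ be the largest $d$ such that a given trust structure learns some class of SQ dimension at least $2^d$ with $(1,2^{-d})$-privacy. Corollaries 2.2 and 3.2 give
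$$\frac1C\left(\frac{k}{\log n}\right)^{1/3}-C\ \le\ d^*\ \le\ C(k+1)\log^2n .$$
Thus a family of trust structures is confined to quasi-polynomial SQ dimension *if and only if* its degeneracy is polylogarithmic. The upper bound is tight up to $\log^2n$, because a clique of size $k+1$ can learn parities on $\Omega(k)$ bits.

**Corollary 3.3.** *Let $q\ge r^2$ and let $\mu$ be uniform. Suppose $H$ has an ordered coloring with $m$ classes and width at most $r-2$. If a $(1,\delta)$-private protocol learns $\mathrm{Poly}_{r,q}$, then*
$$\frac2q+(n+1)^m\left(\frac5{\sqrt q}+\delta\right)\ge\frac23 .$$
*For $r\ge2$, this applies with $m=1$ in the local model. It applies with $m\le2\log_2(2n)$ if $H$ is bipartite and $8k\log_2(2n)\le r-2$.*

**Remark 3.2 (Near-Optimality).** Take $\epsilon=1$ and $r\le n$, and let $q$ and $1/\delta$ be $2^{\Theta(\log^2n)}$ with sufficiently large constants. On every bipartite graph with an edge, learning $\mathrm{Poly}_{r,q}$ requires $k=\Omega(r/\log n)$. By Theorem 2.1, $k\ge Cr\log^5n$ suffices.

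### 3.2 Parities Require Large Chromatic Number

**Theorem 3.4.** *Let $\gamma=\lfloor d/(\chi+1)\rfloor\ge1$. If a $(1,\delta)$-private protocol learns parities on $d$ bits under the uniform distribution, then*
$$4\cdot2^{-\gamma}+n\big(e\,2^{-\gamma/2}+\delta\big)\ge\frac23 .$$
*In particular, if $\delta\le1/(4n)$, then $n=\Omega(2^{\gamma/2})$.*

The proof (Appendix D.4) moves each color class into a random subspace without the protocol noticing. The subspaces are nested, so that at the end the records no longer determine the parity.

**Remark 3.3.** An undirected trust graph of maximum degree $\Delta$ has $\chi\le\Delta^2+1$. For $\delta\le1/(4n)$, learning parities therefore requires $\Delta+1=\Omega(\sqrt{d/\log n})$. This is nearly tight. The rook's graph on $\Theta(d)$ vertices has $\Delta=O(\sqrt d)$ and a complete overlap graph, so it can emulate a curator.

## 4 CONCLUDING REMARKS AND OPEN QUESTIONS

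Degeneracy decides whether a trust structure can go far beyond statistical queries. The resulting learning power need not come with better summation or with general secure computation.

Several gaps remain:

- The exponents $1/3$ and $1$ in Remark 3.1 do not match, and Corollary 3.2 needs $\delta\le\exp(-C(k+1)\log^2n)$ to bound the SQ dimension.
- Our protocols satisfy approximate DP. We do not know whether pure DP permits the same separation.
- Our polynomial-time protocol requires a complete bipartite subgraph.
- We do not know whether polynomially many records suffice to learn parities on some triangle-free overlap graph of large chromatic number.

# SUPPLEMENTARY MATERIAL

## A Further Discussion of Related Work

**Intermediate trust models:** The closest work is Ghazi et al. (2025), whose lower bounds concern summation. Cheu and Ullman (2021) prove exponential lower bounds for agnostic parity learning under robust shuffle privacy. Cheu and Yan (2023) study related barriers with multiple servers. Our lower bounds also use hybrid arguments, but they must handle full interaction and records that trust different, overlapping sets. Blum et al. (2003) and Feldman and Ghazi (2017) study statistical queries on several examples at once.

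**Secure computation:** Computing a disjunction, or the solution space of a linear system, by securely summing random vectors is a known technique; see Halevi et al. (2018). We have each vector drawn by a party that both endpoints of an edge trust. Kumaresan et al. (2016) characterize the networks of oblivious-transfer channels that support general secure computation. By Theorem 3.4, our protocols work on structures that do not support it.

**Other tools:** The spread test is a locally private version of the sketch of Alon et al. (1999), similar to the tests of Acharya et al. (2019). The treatment of jammers is analogous to error locators in Berlekamp–Welch decoding. The counting in Appendix C.2 is the usual argument for random two-source extractors (Chor and Goldreich, 1988).

Transcript factorization is standard in distributed DP (Beimel et al., 2008; McGregor et al., 2010). Lemma D.2 adapts the reduction from local randomizers to SQs of Kasiviswanathan et al. (2011). Lemma D.3 combines the layering of Barenboim and Elkin (2010) with the idea of frugal coloring (Hind et al., 1997).

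## B Building Blocks

We repeatedly use the fact that randomized response with probabilities $\frac12\pm\eta$ is $5\eta$-DP when $\eta\le1/10$.

**The span protocol:** Let $H'$ be a subgraph of $H$ without isolated vertices. For each edge $uv$ of $H'$, fix a helper in $T_u\cap T_v$.

1. The owners send $U_u$ and $U_v$ to this helper, who draws $\rho_{uv}$ uniformly from $U_u+U_v$.
2. Each helper sends an independent uniform vector, called a pad, to every other helper.
3. Each helper sends the server the sum of its vectors $\rho_{uv}$, plus the pads it sent, minus the pads it received.
4. The server adds these messages.

**Lemma B.1.** *The result is uniform on $\sum_uU_u$. For every $v\in H'$, the distribution of the view outside $T_v$ during this protocol depends only on $(U_u)_{u\ne v}$ and on*
$$U_v+\sum_{u\in N_{H'}(v)}U_u .$$

*Proof.* The pads cancel. A sum of independent uniform vectors from subspaces is uniform on the sum of those subspaces. This proves the first claim.

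Every message containing $U_v$ stays inside $T_v$, and every vector $\rho_{uv}$ is drawn inside $T_v$. Condition on the vectors drawn by helpers outside $T_v$, and on all pads with an endpoint outside $T_v$. None of these depends on $U_v$.

The remaining pads make the messages from helpers in $T_v$ uniform subject to their sum. After the known pads are removed, this sum is uniform on the span of the subspaces $U_a+U_b$, over all edges $ab$ whose helper lies in $T_v$. These edges include every edge at $v$. The span is therefore the displayed subspace plus subspaces that do not involve $v$. ∎

**The spread test:** We are given at most $n$ sets $\Gamma$, each containing $k$ records. Let $\eta_0=\epsilon/(10R)$.

The server publishes independent functions $\sigma_1,\dots,\sigma_R:\mathcal X\to\{\pm1\}$, each with uniform, four-wise independent values. For every $u$ and $i$, the owner of $u$ publishes a sign $s_{u,i}$ that equals $\sigma_i(x_u)$ with probability $\frac12+\eta_0$. A set $\Gamma$ is *flagged* if, for some $i$,
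$$\left|\frac1{2\eta_0k}\sum_{u\in\Gamma}s_{u,i}\right|>\frac1{16\sqrt r}.$$
The test aborts if any set is flagged.

**Lemma B.2.** *Suppose $k\ge512r\ln(80nR)/\eta_0^2$. Then:*

1. *The signs of each record are jointly $(\epsilon/2)$-DP.*
2. *For fixed data, a set that is not $r$-spread is flagged with probability at least $1-\delta/2$.*
3. *For i.i.d. data satisfying Assumption 1, the test aborts with probability at most $1/20$.*

*Proof.* Part 1 follows from composition. For the other parts, Hoeffding's inequality shows that, given $\sigma_i$, the normalized sum deviates from its mean by more than $1/(32\sqrt r)$ with probability at most
$$2e^{-\eta_0^2k/(512r)}\le\frac1{40nR}.\tag{1}$$
This holds both for fixed data and for i.i.d. data.

For part 2, let $\nu$ be the empirical distribution of the points in $\Gamma$. The mean is $Z=\sum_x\nu(x)\sigma_i(x)$. Since $\Gamma$ is not spread, Cauchy–Schwarz gives $\mathbb EZ^2=\sum_x\nu(x)^2\ge1/(16r)$. Four-wise independence gives $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Paley–Zygmund, $|Z|\ge1/(8\sqrt r)$ with probability at least $3/16$. Together with (1), each $i$ independently flags $\Gamma$ with probability at least $1/6$. Finally, $(5/6)^R\le\delta/2$.

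For part 3, the mean is $\mathbb E_\mu\sigma_i$. By Chebyshev's inequality, its absolute value exceeds $1/(32\sqrt r)$ with probability at most $1024r\max_x\mu(x)\le1/(40R)$. Combine this with (1) and take a union bound. ∎

## C Proofs for Section 2

In both privacy proofs we fix a participating record $v$ and the values of all other records. Records that do not participate have no effect on the execution.

The *external coins* are the public coins together with the coins used to choose the signs, votes and subspaces of records other than $v$. Their distribution does not depend on $z_v$. It suffices to show that, with probability at least $1-\delta$ over these coins, the conditional view outside $T_v$ is $\epsilon$-DP in $z_v$.

### C.1 Proof of Theorem 2.1

The assumption on $k$ allows us to use Lemma B.2. It also ensures that
$$n|\mathcal C|e^{-2\eta^2k/25}\le\delta/2.\tag{2}$$

**Privacy:** Since $v\notin\Gamma(v)$, the external coins determine whether $\Gamma(v)$ is flagged. If $\Gamma(v)$ is not spread, it is flagged with probability at least $1-\delta/2$. In that event only the test signs of $v$ are used, and they are $(\epsilon/2)$-DP.

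Suppose instead that $\Gamma(v)$ is spread. Let $\mathcal L$ be the set of hypotheses that agree with at least $4/5$ of its records. Then $|\mathcal L|\le L$, and $\mathcal L$ does not depend on $z_v$.

For $h\notin\mathcal L$, the average of $b_u(h)$ over $u\in\Gamma(v)$ has mean at most $\frac12+\frac{3\eta}5$. By Hoeffding's inequality and (2), with probability at least $1-\delta/2$ all these averages are below $\theta$. Fix external coins for which this holds.

Take $h\notin\mathcal L$ and a dense set $S$ containing $v$. Some $u\in\Gamma(v)\cap S$ has $b_u(h)=0$, and hence $U_u=\mathbb K$. By Lemma B.1, the view in this run does not depend on $b_v(h)$. The same is true of runs with $v\notin S$.

The entire view is therefore a randomized function of the test signs of $v$ and the bits $(b_v(h))_{h\in\mathcal L}$. Its privacy loss is at most $\epsilon/2+5\eta L=\epsilon$.

**Utility:** Let $h^*$ be the target. The bits $b_u(h^*)$ are independent with mean $\frac12+\eta$. If $h$ has error above $1/5$, its bits are independent with mean at most $\frac12+\frac{3\eta}5$. By (2), with probability at least $1-\delta/2$, every $\Gamma(v)$ has at least $\theta k$ votes for $h^*$ and fewer than $\theta k$ votes for each such $h$.

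In this event, the set $\{u\in V':b_u(h^*)=1\}$ is dense, and its run returns zero. If $h$ has error above $1/5$, every dense set contains a record voting against $h$. All runs for that $h$ return uniform field elements. The probability that any of these runs returns zero is at most $|\mathcal C|2^n/|\mathbb K|\le1/20$.

Including the spread test, the total failure probability is at most $3/20$. ∎

### C.2 Proof of Corollary 2.2

By Hoeffding's inequality, two random functions have correlation above $2^{-d}$ in absolute value with probability at most $2\exp(-2^{d-1})$. A union bound proves part 1.

Put $\ell=100d$. Suppose that $\ell$ members each agree with at least $4/5$ of an $\ell$-spread sequence. By Markov's inequality, at least a third of the entries agree with at least $0.7\ell$ of these members. Those entries occupy more than $\ell$ points. So there are $\ell$ members and $\ell$ points such that, at each point, at least $0.7\ell$ of the members take the same value.

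By Hoeffding's inequality and a union bound, such a configuration exists with probability at most
$$\big(2^d\cdot2^{3d}\cdot2e^{-0.08\ell}\big)^\ell=o(1).$$
Thus $\mathcal C$ is $(100d,100d)$-recoverable with probability $1-o(1)$.

For $\delta=2^{-d}$ we have $R=O(d)$, and Assumption 1 holds for large $d$. Since $d\le k<n$, the requirement in Theorem 2.1 is $O(d^3\log(n)/\epsilon^2)$. ∎

### C.3 Proof of Theorem 2.3

**Lemma C.1.** *Fix $r$-spread data on $B$. With probability at least $1-\delta/2$ over $(Y_u,g_u)_{u\in B}$, the set $B$ has fewer than $t$ jammers, and*
$$\sum_{u\in B}g_u\otimes Y_u\ \supseteq\ \mathbb K^t\otimes P$$
*for a subspace $P\subseteq\mathbb K^{r+1}$ of dimension at least $r$ that is spanned by vectors $\psi_u$ with $u\in B$. The same holds for $A$.*

*Proof.* Let $J$ be the number of jammers. The assumption on $k$ gives $t_0\ge4$ and
$$\Pr[|J-k/2|>t_0/4]\le2e^{-t_0^2/(8k)}\le\delta/8 .$$
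Outside this event, $t':=t-J$ lies in $[1,t_0]$.

Consider a set of fewer than $r$ points occurring in $B$. At least $3k/4$ records lie outside it. By a Chernoff bound, at least $\eta k/2$ of those records are active, except with probability $e^{-\eta k/24}$. This holds for all such sets simultaneously, except with probability
$$(k+1)^re^{-\eta k/24}\le\delta/8 .$$

Repeatedly remove a group of $r$ active records with distinct points. When this stops, the remaining active records occupy fewer than $r$ points, and every active record outside those points has been removed. We therefore obtain at least $\eta k/(2r)\ge3t'$ groups. By the Vandermonde determinant, the vectors $\psi_u$ in each group span a hyperplane.

Greedily pair groups that have different hyperplanes. Each pair spans $\mathbb K^{r+1}$, and all unpaired groups have the same hyperplane. There are either at least $t'$ pairs or at least $t'$ unpaired groups. In both cases we obtain $t'$ disjoint sets of active records, each giving a basis of the same subspace $P$, with $\dim P\ge r$. These choices do not depend on the vectors $g_u$.

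Consider the vectors $g_u\otimes\psi_u$ from these $t'$ sets. Add the vectors $g_u\otimes b$, for each jammer $u$ and each $b$ in a fixed basis of $P$. This gives $t\dim P$ vectors that lie both in $\mathbb K^t\otimes P$ and in $\sum_ug_u\otimes Y_u$.

Their determinant in $\mathbb K^t\otimes P$ is a polynomial of degree at most $t(r+1)$ in the coordinates of the $g_u$. To see that it is nonzero, assign the $i$th standard basis vector to every record in the $i$th set, and assign the remaining $J$ basis vectors to the jammers. By the Schwartz–Zippel lemma, the determinant vanishes with probability at most $t(r+1)/|\mathbb K|\le\delta/8$. ∎

*Proof of Theorem 2.3.*

**Privacy:** By symmetry, take $v\in A$. If $B$ is not spread, Lemma B.2 applies as in Appendix C.1. Otherwise, fix external coins for which the conclusion of Lemma C.1 holds. Then
$$\sum_{u\in B}U_u\supseteq\mathbb K^t\otimes\mathbb K^t\otimes P .$$
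Hence $U_v+\sum_{u\in B}U_u$ depends on $Y_v$ only through $Y_v+P$. By Lemma B.1, the same is true of the view in all runs of the span protocol together.

If $P=\mathbb K^{r+1}$, then $Y_v+P$ is constant. Otherwise it is determined by the single bit $\mathbf 1[Y_v\subseteq P]$. This bit has mean $\frac12$ if $\psi_v\in P$, and mean $\frac12-\eta$ otherwise. Its likelihood ratios are at most $(1-2\eta)^{-1}\le e^{\epsilon/2}$. Composition with the test signs gives $\epsilon$-DP.

**Utility:** Let $\bar p=(p_0,\dots,p_{r-1},-1)$ represent the target. By Lemmas B.2 and C.1, with probability at least $1-\frac1{20}-2\delta$, the test does not abort and the conclusion of Lemma C.1 holds on both sides.

Every $\psi_u$ is orthogonal to $\bar p$, so $P=\bar p^\perp$. Writing $U=\sum_uU_u$, we get
$$U^\perp\subseteq\mathbb K^t\otimes\mathbb K^t\otimes\operatorname{span}(\bar p).$$
Each side has fewer than $t$ jammers. Choose nonzero $\xi_A,\xi_B\in\mathbb K^t$ orthogonal to the vectors $g_u$ of the jammers on the respective sides. Then $\xi_A\otimes\xi_B\otimes\bar p$ is a nonzero element of $U^\perp$. Step 5 therefore returns the target whenever the sampled vectors span $U$.

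There are at least $\dim U+1$ samples. A union bound over the hyperplanes of $U$ shows that they fail to span it with probability at most $1/|\mathbb K|\le\delta/8$. The total failure probability is below $1/3$.

**Complexity:** At most $2k$ owners and $k^2$ helpers participate, and the runs of the span protocol are parallel. Four-wise independent signs have descriptions of length $O(\log q)$. All other work consists of constructing $\mathbb K$ and doing linear algebra in dimension $t^2(r+1)=\mathrm{poly}(k)$. ∎

## D Proofs for Section 3

### D.1 Switching an Independent Set

Fix two distributions $D_0,D$ on $\mathcal Z$. Consider a record $v$, the messages crossing the boundary of $T_v$, and the other records owned inside $T_v$.

Let $\Lambda_v(z)$ be the probability that the parties in $T_v$ send the specified outgoing messages, when $z_v=z$ and they are fed the specified incoming messages. Define
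$$\beta_v=\left(1-\frac{D\Lambda_v}{D_0\Lambda_v}\right)_+\in[0,1],$$
with $\beta_v=0$ if the denominator vanishes. This is a fixed function of the views of the parties in $T_v$. Its definition does not involve the distributions of the other records.

For an independent set $I$, the sets $T_v$ with $v\in I$ are disjoint. Partition the parties into these blocks and a remaining block $T_0$. Let $O_I$ consist of the records not in $I$, all messages between different blocks, and the coins of $T_0$.

The variable $O_I$ determines the view of $T_0$. In particular, it determines the server's output. It also determines $\beta_u$ for every $u\notin I$ with no neighbor in $I$, because then $T_u\subseteq T_0$.

**Lemma D.1.** *Let $\mathsf P$ be an execution on independent records in which those in $I$ have law $D_0$. Let $\mathsf P'$ be the same execution except that these records have law $D$. Then*
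$$\mathrm{TV}\big(\mathsf P(O_I),\mathsf P'(O_I)\big)\le\sum_{v\in I}\mathbb E_{\mathsf P}\beta_v,$$
*with equality when $|I|=1$.*

*Proof.* By induction over the schedule, a list of messages between blocks occurs exactly when each block, fed its listed incoming messages, sends its listed outgoing messages. The blocks have independent coins. Given $(z_v)_{v\in I}$, the probability of a value of $O_I$ is therefore $\prod_{v\in I}\Lambda_v(z_v)$ times a factor that does not depend on these records.

On the support of $\mathsf P$, the likelihood ratio of $\mathsf P'$ to $\mathsf P$ is thus $\prod_{v\in I}L_v$, where $L_v=D\Lambda_v/D_0\Lambda_v$. Hence
$$\mathrm{TV}=\mathbb E_{\mathsf P}\Big(1-\prod_{v\in I}L_v\Big)_+\le\sum_{v\in I}\mathbb E_{\mathsf P}(1-L_v)_+ .\qquad∎$$

**Lemma D.2.** *Suppose the protocol is $(1,\delta)$-private, the records are independent, and $z_v\sim D_0$. There is a random query $\phi:\mathcal Z\to[0,1]$, generated from the other records and $D_0$ without reference to $D$, such that*
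$$\mathbb E\beta_v\le e\,\mathbb E|D\phi-D_0\phi|+\delta .$$

*Proof.* Fix the other records, and let $M(o\mid z)$ be the law of the view outside $T_v$. By the equality case of Lemma D.1, the conditional expectation of $\beta_v$ is $\mathrm{TV}(M(D_0),M(D))$.

Put $\nu=M(D_0)$ and
$$\phi_o(z)=\min\left\{1,\frac{M(o\mid z)}{e\,\nu(o)}\right\},$$
with $\phi_o=0$ if $\nu(o)=0$. Averaging the privacy inequality over $z'\sim D_0$ gives $M(E\mid z)\le e\,\nu(E)+\delta$ for every event $E$. Consequently,
$$M(o\mid z)=e\,\nu(o)\phi_o(z)+\zeta(o\mid z),\qquad \zeta\ge0,\qquad\sum_o\zeta(o\mid z)\le\delta .$$
Summing the positive part of $M(D)-M(D_0)$ gives
$$\mathrm{TV}(M(D_0),M(D))\le e\,\mathbb E_{o\sim\nu}|D\phi_o-D_0\phi_o|+\delta .$$
Take $\phi=\phi_o$ with $o\sim\nu$, and average over the other records. ∎

### D.2 Proof of Theorem 3.1

For $S\subseteq[n]$, let $\mathbb E_S$ refer to the following experiment. Draw $h$, draw the records in $S$ from $D_h$, draw the others from $D_0$, and run the protocol. Define $\beta_v$ using $D=D_h$.

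Put $V_j=I_1\cup\dots\cup I_j$, with $V_0=\emptyset$, and define
$$\Phi_j(s)=\max\big\{\mathbb E_{V_j\cup Q}\,\beta_v:\ Q\subseteq[n],\ |Q|\le s,\ v\notin V_j\cup Q\big\}.$$

When $j=0$, the query in Lemma D.2 depends on $h$ only through at most $s$ examples. Therefore
$$\Phi_0(s)\le e\tau_s+\delta.\tag{3}$$

We claim that, for $1\le j<m$,
$$\Phi_j(s)\le(1+|I_j|)\,\Phi_{j-1}(s+w_j).\tag{4}$$
Fix $Q$ and $v$ as in the definition of $\Phi_j(s)$. Set
$$Q'=Q\cup(N(v)\cap I_j),\qquad I=I_j\setminus Q'.$$
Then $|Q'|\le s+w_j$, and $V_j\cup Q$ is the disjoint union of $V_{j-1}\cup Q'$ and $I$.

The set $I$ is independent and contains neither $v$ nor a neighbor of $v$. Given $h$, the variable $\beta_v$ is therefore a $[0,1]$-valued function of $O_I$. Applying Lemma D.1 conditionally on $h$ gives
$$\mathbb E_{V_j\cup Q}\,\beta_v\le\mathbb E_{V_{j-1}\cup Q'}\,\beta_v+\sum_{u\in I}\mathbb E_{V_{j-1}\cup Q'}\,\beta_u .$$
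Each term is at most $\Phi_{j-1}(s+w_j)$, which proves (4).

Now switch $I_1,\dots,I_m$ from $D_0$ to $D_h$ in order. By Lemma D.1, (3) and (4), the expected total variation distance between the initial and final outputs is at most
$$\sum_{j=1}^m|I_j|\,\Phi_{j-1}(0)\le(e\tau_w+\delta)\sum_{j=1}^m|I_j|\prod_{i<j}(1+|I_i|).$$
The last sum telescopes to $\prod_j(1+|I_j|)-1\le(n+1)^m$. ∎

### D.3 Proofs of Corollaries 3.2 and 3.3

If $k=0$, there is an ordered coloring with $m=1$ and $w=0$. Otherwise we use the following lemma.

**Lemma D.3.** *Let $k\ge1$ and $\lambda=\log_2(2n)$. Then $H$ has:*

1. *an ordered coloring with $m\le\chi\lambda$ and $w\le4k\chi\lambda$;*
2. *an ordered coloring with $m\le50k\lambda$ and $w\le1200k\lambda^2$.*

*Proof.* Every subgraph has average degree at most $2k$. So more than half of its vertices have degree at most $4k$. Repeatedly remove all such vertices as one layer. This creates at most $\lambda$ layers, which we list in reverse order of removal. Each vertex has at most $4k$ neighbors in its own and earlier layers. Splitting every layer by a proper $\chi$-coloring proves part 1.

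For part 2, assign the vertices of each layer independently and uniformly to $\lceil k/\lambda\rceil$ parts. A vertex in the same or a later layer has at most $4\lambda$ neighbors in a given part in expectation. By a Chernoff bound, it has at least $24\lambda$ such neighbors with probability at most $2^{-24\lambda}$. There are at most $n(k+\lambda)$ pairs of a vertex and a part, so some assignment avoids all these events.

Greedily color each part with at most $\min\{4k,24\lambda\}+1$ colors. This uses at most $50k$ colors per layer. Order the color classes consistently with the layers. Then each $w_j$ is at most $24\lambda$. ∎

*Proof of Corollary 3.2.* Let $h$ be uniform among $N$ concepts with pairwise correlations at most $1/N$ in absolute value. Let $D_0$ have marginal $\mu$ and independent uniform labels. The Gram matrix of the concepts has norm at most $2$. Thus, for every $f$,
$$\sum_h\langle h,f\rangle_\mu^2\le2\|f\|_\mu^2.\tag{5}$$

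For a query $\phi$, we have $D_h\phi-D_0\phi=\langle h,f_\phi\rangle_\mu$, where $f_\phi(x)=(\phi(x,1)-\phi(x,-1))/2$. Fix the unlabeled points and the coins of a rule that sees $s$ examples. The rule can then produce at most $2^s$ queries. Summing (5) over these queries and applying Cauchy–Schwarz gives $\tau_s\le\sqrt{2^s/N}$.

Under $D_0^n$ the output is independent of $h$. By (5), it has correlation at least $1/2$ with $h$ with probability at most $8/N$. Theorem 3.1 now gives
$$\frac23\le\frac8N+(n+1)^m\left(e\sqrt{2^w/N}+\delta\right).$$
Hence $\min\{\log N,\log(1/\delta)\}=O(w+m\log n)$. Apply part 2 of Lemma D.3. ∎

*Proof of Corollary 3.3.* Let $p$ be uniform in $\mathrm{Poly}_{r,q}$, and let $D_0$ be uniform on $\mathbb F_q^2$. Given $s\le r-2$ examples, the values of $p$ at the unseen points are uniform and pairwise independent.

For any query chosen from these examples, the seen points contribute at most $s/q$ to $|D_p\phi-D_0\phi|$. The contribution of the unseen points has mean zero and variance at most $1/(4q)$. Therefore
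$$\tau_s\le\frac sq+\frac1{2\sqrt q}\le\frac3{2\sqrt q}.$$
An output independent of $p$ has expected agreement $1/q$ with $p$. By Markov's inequality, it has error at most $1/4$ with probability at most $2/q$. Theorem 3.1 gives the stated inequality. The bipartite case follows from part 1 of Lemma D.3. ∎

### D.4 Proof of Theorem 3.4

Let $I_1,\dots,I_\chi$ be a proper coloring. Draw the target $a\in\mathbb F_2^d$ uniformly. Independently, draw subspaces
$$\mathbb F_2^d=W_0\supset W_1\supset\dots\supset W_\chi,$$
where $W_j$ is uniform among the subspaces of codimension $\gamma$ in $W_{j-1}$. Note that $\dim W_\chi\ge\gamma$.

Let $D_{a,W}$ be the law of $(x,\langle a,x\rangle)$ for $x$ uniform in $W^\perp$. In hybrid $j$, the records in $I_i$ have law $D_{a,W_i}$ for $i\le j$. All other records have law $D_a=D_{a,\{0\}}$. Hybrid $0$ is the learning problem.

**Consecutive hybrids are close.** Condition on $a,W_1,\dots,W_{j-1}$. For each value of $W_j$, apply Lemmas D.1 and D.2 with $I=I_j$, $D_0=D_a$ and $D=D_{a,W_j}$. The records in hybrid $j-1$ do not depend on $W_j$, so neither do the resulting queries.

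Fix such a query $\phi$, and put $f(x)=\phi(x,\langle a,x\rangle)$. Fourier expansion gives
$$D_{a,W}\phi-D_a\phi=\sum_{b\in W\setminus\{0\}}\widehat f(b).\tag{6}$$
Each nonzero element of $W_{j-1}$ lies in $W_j$ with the same probability $\pi\le2^{-\gamma}$. Each pair of distinct nonzero elements lies in $W_j$ with the same probability $\pi'\le\pi^2$. The second moment of (6) at $W=W_j$ is therefore
$$(\pi-\pi')\sum_{b\in W_{j-1}\setminus\{0\}}\widehat f(b)^2+\pi'\Big(\sum_{b\in W_{j-1}\setminus\{0\}}\widehat f(b)\Big)^2\le\frac\pi4+\pi^2\le2^{-\gamma}.$$
Here Parseval's identity bounds the first sum by $\operatorname{Var}f\le1/4$. Equation (6) at $W=W_{j-1}$ bounds the absolute value of the second sum by $1$.

Thus the probability of successful learning changes by at most $|I_j|(e\,2^{-\gamma/2}+\delta)$ between hybrids $j-1$ and $j$.

**The last hybrid hides the target.** In hybrid $\chi$, every point $x_v$ lies in $W_\chi^\perp$. Given the subspaces, the records depend on $a$ only through the coset $a+W_\chi$. Conditioned on the subspaces, this coset and the output, the target is uniform among at least $2^\gamma$ parities.

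By Parseval's identity, a Boolean function has error at most $1/4$ against at most four parities. The success probability in the last hybrid is therefore at most $4\cdot2^{-\gamma}$. Adding the changes over all hybrids proves the theorem. ∎
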